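\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Proof of False Detection Rate Control for YEAST}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Checking an online A/B experiment after every event calls for a bound on the probability that the monitored statistic ever crosses its boundary. Kurennoy, Dodin, Gurbanov, and Peleteiro Ramallo proved an asymptotic bound of this kind for their constant-boundary test, YEAST. We give a proof of their theorem that takes a few lines and uses the same hypotheses. The idea is to compare the running maximum with the terminal sum \emph{plus its largest late fluctuation}. This comparison is a finite-sample inequality, and the theorem follows from it by Slutsky's lemma. We also remove a hypothesis from the two-sided guarantee and show that the one-sided bound is asymptotically exact when individual events are negligible.
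\end{abstract}

\section{Introduction}

Online experiments are often inspected while they run, so that a harmful change can be withdrawn early. Each inspection is another chance of a false alarm. A sequential test must therefore control the maximum of its statistic over the whole monitoring period.

YEAST, introduced by Kurennoy et al.~\cite{YEAST}, follows the cumulative difference $S_n$ between two experiment groups for $N$ events and raises an alarm if it exceeds a constant. Their main theorem~\cite[Theorem~1]{YEAST} states that, under the null hypothesis and with $\sigma_N^2=\var(S_N)$,
\[
    \Pr\Big\{\max_{n\le N}S_n>\gamma\sigma_N\Big\}\le2(1-\Phi(\gamma))+o(1),\qquad\gamma>0.
\]
The increments may be dependent. The theorem assumes that $S_N$ is asymptotically normal and places two conditions on the remaining sum $S_N-S_k$. Before a final window, this sum is nonnegative with conditional probability at least $1/2-\delta_N$, where $\delta_N\to0$. Inside the window, its largest absolute value $H_N$ is negligible relative to $\sigma_N$.

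The original proof compares the maximum with $S_N$. It must then account for paths that cross the boundary and fall back, and it estimates early and late crossings of this kind by two different methods. We compare the maximum with $S_N+H_N$ instead. A late crossing forces this variable above the boundary, so there is no late error term to estimate. One summation gives
\[
    \Big(\frac12-\delta_N\Big)\Pr\Big\{\max_{n\le N}S_n>b\Big\}\le\Pr\{S_N+H_N>b\},
\]
and the theorem follows because adding $H_N$ does not change the normal limit.

This note makes the following \textbf{contributions}:
\begin{itemize}
    \item A short, self-contained proof of the main theorem of~\cite{YEAST}, through an inequality valid for every horizon and every boundary.
    \item Derivations of the other Type-I error results of~\cite{YEAST}, including the two-sided guarantee without its additional hypothesis.
    \item A matching lower bound, obtained by running the same argument in reverse.
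\end{itemize}

\noindent
Section~\ref{sec:related} describes the earlier ideas on which we rely. Section~\ref{sec:main} sets up the problem and states the results. Section~\ref{sec:comparison} compares the two proofs, and Sections~\ref{sec:limitations} and~\ref{sec:conclusion} contain limitations and closing remarks. All proofs are in Appendix~\ref{app:proofs}; the first two make up the complete proof of the main theorem.

\section{Related Work}\label{sec:related}

The test, its assumptions, and Theorem~\ref{thm:main} below are due to Kurennoy et al.~\cite{YEAST}. We follow the formulation and numbering of their revised arXiv version. Theirs is the only earlier proof of the theorem under these hypotheses that we know of.

\subsection{Maximal Inequalities}

Partitioning a crossing event by the time of the first crossing is a classical device, and it is used in~\cite{YEAST} as well. It yields L\'evy's inequality $\Pr\{\max_{n\le N}S_n>b\}\le2\Pr\{S_N>b\}$ for independent symmetric increments. It also yields the extension to dependent sums centred at conditional medians~\cite[Paragraph~29.1]{Loeve}, which inspired~\cite{YEAST}. That extension does not apply directly here, since the hypotheses do not locate the conditional medians.

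Ottaviani's inequality for independent increments~\cite[Appendix~A.1]{VW} leaves a deterministic gap between the level for the maximum and the level for the terminal sum. Our shift $H_N$ is a random gap of the same kind. For Brownian motion, the reflection principle makes the factor of two exact~\cite[Section~2.2]{MP}. Proposition~\ref{prop:exact} is an asymptotic counterpart of that fact.

\subsection{Stochastic Curtailment}

Lan, Simon, and Halperin~\cite{LSH} considered stopping a trial once the conditional null probability of a terminal rejection event $D$ reaches a level $p$. They bounded the resulting Type-I error by $\Pr(D)/p$. See Koning and van Meer~\cite{KM} and Holmes and Walker~\cite{HW} for recent developments. Lemma~\ref{lem:shift} can be read as an instance of this principle, although we prove it directly. What we add is the choice $D=\{S_N+H_N>b\}$, for which the principle covers the entire monitoring period.

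\section{False Detection Rate Control for YEAST}\label{sec:main}

\subsection{Problem Setup and Notation}

Event $i$ has a real value $Y_i$ and is generated by a subject $U_i$. Subject $u$ carries a sign $A_u$, equal to $1$ in control and $-1$ in treatment, so the treatment indicator of event $i$ is $W_i=(1-A_{U_i})/2$. The monitored difference, its maximum, and the observed history are
\[
    S_n=\sum_{i=1}^nA_{U_i}Y_i,\qquad M_N=\max_{1\le n\le N}S_n,\qquad
    \mathcal F_n=\sigma\{(Y_i,W_i,U_i):i\le n\},
\]
with $S_0=0$. We write $\sigma_N^2=\var(S_N)=NV_N$. The standard normal distribution function is $\Phi$, and its $q$-quantile is $z_q$. The horizon $N$ is deterministic, and limits are taken as $N\to\infty$.

\subsection{Assumptions and the Null Hypothesis}

\noindent\textbf{Assumption 1 (Random Subject Assignment)} \textit{The signs $A_u$ are independent, uniform on $\{-1,1\}$, and fixed for the duration of the experiment.}

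\medskip
\noindent\textbf{$\textup{H}_0$ (Strong Null)} \textit{Treatment has no influence on how events are generated. In particular, the family $\{A_u\}_u$ is independent of the stream $\{(Y_i,U_i)\}_{i\ge1}$.}

\medskip
Under these two conditions, negating all the signs preserves the joint law of the signs and the stream. It also negates every $S_n$. Hence
\begin{equation}\label{eq:symmetry}
    (S_1,\ldots,S_N)\stackrel{d}{=}(-S_1,\ldots,-S_N).
\end{equation}
We use Assumption~1 and $\textup{H}_0$ only through \eqref{eq:symmetry}.

\subsection{Informal Derivation}

The first-crossing argument needs a single random variable that, seen from any time $k$, has roughly an even chance or better of being at least $S_k$. The hypotheses give $S_N$ this property only before the final window. Raising $S_N$ by $H_N$ preserves the property before the window and makes it certain inside the window. The raise is invisible on the scale $\sigma_N$.

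\subsection{Formal Statements}

The remaining two hypotheses of~\cite{YEAST} are as follows.

\medskip
\noindent\textbf{Assumption 2 (Terminal CLT)} \textit{Each $Y_i$ has a finite second moment, each $\sigma_N$ is positive, and $(S_N-\E[S_N])/\sigma_N\stackrel{d}{\to}\mathcal N(0,1)$.}

\medskip
\noindent\textbf{Assumption 3 (Future Increments)} \textit{For some deterministic integers $1\le L_N\le N$ with $L_N\to\infty$ and $L_N=o(N)$, and some numbers $\delta_N\downarrow0$:}
\begin{enumerate}
    \item[(a)] \textit{the remaining sum is approximately sign-balanced before the final window,}
    \begin{equation}\label{eq:balance}
        \Pr\{S_N\ge S_k\mid\mathcal F_k\}\ge\frac12-\delta_N\quad\textup{a.s.},\qquad1\le k\le N-L_N;
    \end{equation}
    \item[(b)] \textit{the late fluctuation $H_N=\max_{N-L_N<n\le N}|S_N-S_n|$ satisfies $H_N/\sigma_N\stackrel{p}{\to}0$.}
\end{enumerate}

\begin{lemma}[Shifted Terminal Bound]\label{lem:shift}
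    Suppose \eqref{eq:balance} holds for a given $N$. Then, for every real $b$,
    \begin{equation}\label{eq:shift}
        \Big(\frac12-\delta_N\Big)\Pr\{M_N>b\}\le\Pr\{S_N+H_N>b\}.
    \end{equation}
\end{lemma}

\begin{theorem}[False Detection Rate Control; Theorem~1 of~\cite{YEAST}]\label{thm:main}
    Under $\textup{H}_0$ and Assumptions~1--3, each fixed $\gamma>0$ satisfies
    \begin{equation}\label{eq:main}
        \Pr\big\{M_N>\gamma\sqrt{NV_N}\big\}\le2(1-\Phi(\gamma))+o(1).
    \end{equation}
    Thus, for fixed $\alpha\in(0,1)$, the boundary $z_{1-\alpha/2}\sqrt{NV_N}$ is crossed with probability at most $\alpha+o(1)$.
\end{theorem}

Nothing that follows is needed for Theorem~\ref{thm:main}. We first recover the other Type-I error statements of~\cite{YEAST}.

\begin{corollary}[Plug-in Boundary]\label{cor:plugin}
    In the setting of Theorem~\ref{thm:main}, let $\hat V_N\ge0$ satisfy $\hat V_N/V_N\stackrel{p}{\to}1$. Then $\Pr\{M_N>z_{1-\alpha/2}(N\hat V_N)^{1/2}\}\le\alpha+o(1)$.
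\end{corollary}

\begin{corollary}[Two-Sided Boundary]\label{cor:two}
    In the setting of Theorem~\ref{thm:main},
    \[
        \Pr\Big\{\max_{n\le N}|S_n|>\gamma\sigma_N\Big\}\le4(1-\Phi(\gamma))+o(1).
    \]
    With $\hat V_N$ as in Corollary~\ref{cor:plugin}, $\Pr\{\max_{n\le N}|S_n|>z_{1-\alpha/4}(N\hat V_N)^{1/2}\}\le\alpha+o(1)$.
\end{corollary}

Corollary~2 of~\cite{YEAST} additionally assumes \eqref{eq:balance} for the event $\{S_N\le S_k\}$. The symmetry \eqref{eq:symmetry} makes that assumption unnecessary. The next statement is Lemma~1 of~\cite{YEAST}, with an error term that does not depend on the boundary.

\begin{corollary}[Uniform Terminal Reduction]\label{cor:uniform}
    Under Assumptions~2--3 alone, there are numbers $\varepsilon_N\to0$ such that $\Pr\{M_N>b\}\le2\Pr\{S_N>b\}+\varepsilon_N$ for all $N$ and all real $b$.
\end{corollary}

Shifting the terminal sum downwards gives a converse to Lemma~\ref{lem:shift}.

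\begin{proposition}[Exact Asymptotic Level]\label{prop:exact}
    In the setting of Theorem~\ref{thm:main}, let $J_N=\max_{i\le N}|Y_i|$. For every $N$ and every $b\ge0$,
    \begin{equation}\label{eq:lower}
        \Pr\{S_N-H_N-J_N>b\}\le\Big(\frac12+\delta_N\Big)\Pr\{M_N>b\}.
    \end{equation}
    If also $J_N/\sigma_N\stackrel{p}{\to}0$, then $\Pr\{M_N>\gamma\sigma_N\}\to2(1-\Phi(\gamma))$ for each $\gamma>0$.
\end{proposition}

The last condition holds whenever the event values are uniformly bounded and $\sigma_N\to\infty$, as in the repeat-purchase model of~\cite[Example~1]{YEAST}. In that model, the false detection rate of the oracle boundary therefore converges to $\alpha$.

\begin{example}[The Shift Cannot Be Omitted]
Let subject $u=1,2,\ldots$ generate events $2u-1$ and $2u$, with values $2$ and $-1$ (a purchase and a partial refund), and let the signs be independent and fair. Then $S_{2m}=A_1+\cdots+A_m$ and $|S_{2m+1}-S_{2m}|=2$, so Assumption~2 holds with $\sigma_N^2\sim N/2$. For $L_N=\lfloor N^{1/3}\rfloor$, we have $H_N\le2L_N=o(\sigma_N)$.

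For $k\le N-L_N$, subjects seen by time $k$ contribute at least $-1$ to $S_N-S_k$. The contribution $R$ of the other subjects is integer-valued, symmetric, and independent of $\mathcal F_k$. It is a sum of independent terms, at least $L_N/2-1$ of which are fair signs, so $\Pr\{R=0\}=O(L_N^{-1/2})$ uniformly in $k$. Hence
\[
    \Pr\{S_N\ge S_k\mid\mathcal F_k\}\ge\Pr\{R\ge1\}=\frac12-O(L_N^{-1/2}),
\]
and Assumption~3 holds.

Now take $N=2m$ and $b=m$. Then $\Pr\{S_N>b\}=0$, whereas $S_{N-1}=m+1$ with probability $2^{-m}$. So \eqref{eq:shift} fails for all large even $N$ if $H_N$ is deleted. In particular, the hypotheses do not imply L\'evy's inequality in its usual form.
\end{example}

\section{Comparison with the Original Proof}\label{sec:comparison}

The proof in~\cite[Appendix~A]{YEAST} splits $\{M_N>b\}$ into three events: the path ends above $b$, it first crosses early and falls back, or it first crosses late and falls back. The last two are treated as follows.

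\begin{itemize}
    \item \textbf{Early crossings.} The crossing time is truncated at $N-L_N$, and \eqref{eq:balance} is transferred to the $\sigma$-field of the resulting stopping time. Paths that fall back are then compared with paths that end above $b$, through the odds $(1/2+\delta_N)/(1/2-\delta_N)$.
    \item \textbf{Late crossings.} These put $S_N$ in an interval of random length $H_N$. The length is replaced by a deterministic one along a suitably slow sequence. The interval is then shown to have vanishing probability, using uniform convergence in the CLT and the bound on the normal density.
\end{itemize}
The three parts are recombined into an asymptotic lemma, and a second application of the CLT gives the theorem.

Our proof keeps the first-crossing idea and dispenses with the three-way split and both estimates. Paths that fall back never have to be counted, and the final window is handled by the pointwise inequality $S_N+H_N\ge S_k$. The CLT enters once, after the maximum has been eliminated.

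The only result quoted in the proof of Theorem~\ref{thm:main} is Slutsky's lemma: if $\xi_N\stackrel{d}{\to}\xi$ and $\zeta_N\stackrel{p}{\to}0$, then $\xi_N+\zeta_N\stackrel{d}{\to}\xi$~\cite[Lemma~2.8]{vdV}. Even this citation can be avoided by letting $N\to\infty$ and then $\eta\downarrow0$ in the union bound
\[
    \Pr\{S_N+H_N>\gamma\sigma_N\}\le\Pr\{S_N>(\gamma-\eta)\sigma_N\}+\Pr\{H_N>\eta\sigma_N\}.
\]

\section{Limitations}\label{sec:limitations}

We simplify the passage from the hypotheses to the guarantee. Assumptions~2 and~3 must still be checked for a given event stream, and \cite[Proposition~1]{YEAST} remains useful for that purpose. The null hypothesis is still the strong one, so the results do not cover treatments that change the event stream while preserving the mean of the metric. We do not revisit the power result~\cite[Theorem~2]{YEAST}, whose proof is already short and uses no maximal inequality.

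\section{Conclusion}\label{sec:conclusion}

The Type-I error guarantee of YEAST follows from one first-crossing inequality once the late fluctuation is added to the terminal sum. Subtracting it instead, together with the largest event value, shows that the guarantee is asymptotically exact when no single event matters.

\section*{Appendix}

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
For every $1\le k\le N$,
\begin{equation}\label{eq:all-k}
    \Pr\{S_N+H_N\ge S_k\mid\mathcal F_k\}\ge\frac12-\delta_N\quad\textup{a.s.}
\end{equation}
For $k\le N-L_N$, this follows from \eqref{eq:balance} because $H_N\ge0$. For larger $k$, the event is certain by the definition of $H_N$.

The events $E_k=\{S_k>b,\ S_j\le b\text{ for }1\le j<k\}\in\mathcal F_k$ partition $\{M_N>b\}$. Since $S_k>b$ on $E_k$, \eqref{eq:all-k} gives
\[
    \Pr\{S_N+H_N>b\}\ge\sum_{k=1}^N\Pr\big(E_k\cap\{S_N+H_N\ge S_k\}\big)
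    \ge\Big(\frac12-\delta_N\Big)\Pr\{M_N>b\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sum $S_N$ is integrable, so $\E[S_N]=0$ by \eqref{eq:symmetry}. Assumptions~2 and~3(b) and Slutsky's lemma give $(S_N+H_N)/\sigma_N\stackrel{d}{\to}\mathcal N(0,1)$. Once $\delta_N<1/2$, Lemma~\ref{lem:shift} yields
\[
    \Pr\{M_N>\gamma\sigma_N\}\le\frac{\Pr\{S_N+H_N>\gamma\sigma_N\}}{1/2-\delta_N}\longrightarrow2(1-\Phi(\gamma)).
\]
For $\gamma=z_{1-\alpha/2}$, the limit equals $\alpha$.
\end{proof}

This completes the proof of the main theorem. The remaining proofs concern the supplementary statements.

\begin{proof}[Proof of Corollary~\ref{cor:plugin}]
We argue as in~\cite{YEAST}. Let $z=z_{1-\alpha/2}$ and $0<\gamma<z$. With probability tending to one, $z(N\hat V_N)^{1/2}\ge\gamma\sigma_N$. By Theorem~\ref{thm:main}, the upper limit of the crossing probability is at most $2(1-\Phi(\gamma))$. Let $\gamma\uparrow z$.
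\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The union bound and \eqref{eq:symmetry} give $\Pr\{\max_{n\le N}|S_n|>b\}\le2\Pr\{M_N>b\}$, so the first claim follows from Theorem~\ref{thm:main}. The second follows from the first by the preceding argument with $z=z_{1-\alpha/4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Lemma~\ref{lem:shift} implies $\Pr\{M_N>b\}\le2\Pr\{S_N+H_N>b\}+2\delta_N$. We may therefore take
\[
    \varepsilon_N=2\delta_N+2\sup_b\big|\Pr\{S_N+H_N>b\}-\Pr\{S_N>b\}\big|.
\]
After subtracting $\E[S_N]$ and dividing by $\sigma_N$, both $S_N$ and $S_N+H_N$ converge in law to $\mathcal N(0,1)$. Weak convergence to a continuous distribution function implies uniform convergence of the distribution functions~\cite[Lemma~2.11]{vdV}. Hence $\varepsilon_N\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $E_k$ be as in the proof of Lemma~\ref{lem:shift}, and let $E_k'\in\mathcal F_k$ be the same event for the path $-S$. The event $D=\{S_N-H_N-J_N>b\}$ is contained in $\{M_N>b\}=\bigcup_kE_k$.

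On $E_k$ we have $S_{k-1}\le b$ (for $k=1$, because $b\ge0$), and so $S_k\le b+J_N$. Thus $S_N-S_k>H_N$ on $D\cap E_k$. This is impossible for $k>N-L_N$. For $k\le N-L_N$, \eqref{eq:symmetry} and \eqref{eq:balance} give
\begin{align*}
    \Pr(D\cap E_k)&\le\Pr\big(E_k\cap\{S_N>S_k\}\big)=\Pr\big(E_k'\cap\{S_N<S_k\}\big)\\
    &\le\Big(\frac12+\delta_N\Big)\Pr(E_k')=\Big(\frac12+\delta_N\Big)\Pr(E_k).
\end{align*}
Summing over $k$ proves \eqref{eq:lower}.

If $J_N/\sigma_N\stackrel{p}{\to}0$, then $(S_N-H_N-J_N)/\sigma_N\stackrel{d}{\to}\mathcal N(0,1)$ by Slutsky's lemma. Taking $b=\gamma\sigma_N$ in \eqref{eq:lower} gives $\liminf_N\Pr\{M_N>\gamma\sigma_N\}\ge2(1-\Phi(\gamma))$. Theorem~\ref{thm:main} supplies the matching upper bound.
\end{proof}

\end{document}
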